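# A Short Proof of the López–Volle Formula for the Optimal Set of a Relaxed Minimization Problem

Claude

*Autonomous unpublished manuscript*

For a function with a continuous affine minorant on a Hausdorff locally convex space, López and Volle expressed the minimizers of the biconjugate through the approximate minimizers of the function. We derive their theorem, under its original assumptions, from a single chain of inequalities that produces a suitable minimizing sequence. Their formulas for the subdifferential of the conjugate follow.

*Keywords:* Closed convex relaxation, minimizing sequence, support function, Legendre-Fenchel conjugate

*2020 Mathematics Subject Classification:* Primary 90C48; Secondary 49N15, 90C25

## 1. Introduction

Consider a real Hausdorff locally convex space $X$, paired with its topological dual $Y$ by $\langle\cdot,\cdot\rangle$, and a function $h:X\to\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$. Passing to the Legendre-Fenchel biconjugate turns the problem

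$$(\mathcal P):\quad \text{minimize } h(x),\quad x\in X,$$

into its relaxation

$$(\mathcal P'):\quad \text{minimize } h^{**}(x),\quad x\in X.$$

The optimal value $m:=\inf_X h$ is unchanged, but new minimizers may appear. Assuming only that $\operatorname{dom}h^*\neq\emptyset$, López and Volle [7, Theorem 3.3] recovered all of them from the sets $\varepsilon\text{-argmin}\,h:=\{x\in X: h(x)\le m+\varepsilon\}$. They also gave a more compact formula, valid when the cone generated by $\operatorname{dom}h^*$ is closed or has nonempty relative interior. As in [7], the sets $\varepsilon\text{-argmin}\,h$ and $\operatorname{argmin}h^{**}$ are understood to be empty when $m\notin\mathbb R$.

The aim of this note is a simpler proof of that theorem. The idea is the following. Let $m=0$, let $a$ solve $(\mathcal P')$, and let $\ell$ be a continuous affine function with slope in $\operatorname{dom}h^*$ and $\ell(a)>0$. No positive multiple of $\ell$ can lie below $h$. The points which witness this for smaller and smaller multiples form a minimizing sequence of $h$ along which $\ell$ is positive.

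This observation gives a criterion for optimality in $(\mathcal P')$ (Lemma 3.1). The theorem (Theorem 3.2) is essentially that criterion written in terms of sets. Remark 3.4 compares the argument with earlier work. Section 4 obtains the other main formula of [7] and the subdifferential of $h^*$ in the same way.

## 2. Notation and basic facts

The space $Y$ carries any locally convex topology compatible with the pairing, and $\theta$ is the origin of either space. We write $\operatorname{cl}A$ and $\overline{\operatorname{co}}\,A$ for the closure and the closed convex hull of a set $A$, and $\operatorname{cone}A:=[0,+\infty[\,A$. The interior of $A$ relative to its closed affine hull is $\operatorname{ri}A$. A Minkowski sum with an empty term is empty. For $S\subset X$ and $B\subset Y$ we put

$$\mathrm i_S^*(y):=\sup_{u\in S}\langle u,y\rangle,\qquad B^-:=\{x\in X:\langle x,y\rangle\le0\text{ for all }y\in B\},$$

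and negative dual cones of subsets of $X$ are defined symmetrically. Finally,

$$h^*(y):=\sup_{x\in X}\{\langle x,y\rangle-h(x)\},\qquad h^{**}(x):=\sup_{y\in Y}\{\langle x,y\rangle-h^*(y)\},$$

and $\operatorname{dom}h^*:=\{y\in Y:h^*(y)<+\infty\}$, which is a convex set.

Only three textbook facts are needed (see, e.g., [8]).

**(a)** *Every continuous affine minorant of $h$ is a minorant of $h^{**}$.* Indeed, $\langle\cdot,y\rangle-r\le h$ means $h^*(y)\le r$. Since $h^{**}\le h$, constant minorants give $\inf_X h^{**}=m$.

**(b)** *If $S\subset X$ is nonempty and $B\subset Y$ is nonempty and convex, then*

$$\overline{\operatorname{co}}\,(S+B^-)=\{x\in X:\langle x,w\rangle\le \mathrm i_S^*(w)\text{ for all }w\in\operatorname{cl}(\operatorname{cone}B)\}.\tag{1}$$

Indeed, by the separation theorem, $x\in\overline{\operatorname{co}}\,A$ if and only if $\langle x,\cdot\rangle\le\mathrm i_A^*$. For $A=S+B^-$, the function $\mathrm i_A^*$ equals $\mathrm i_S^*$ on $B^{--}$ and $+\infty$ elsewhere. By the bipolar theorem, $B^{--}=\operatorname{cl}(\operatorname{cone}B)$.

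**(c)** *If a convex cone $K\subset Y$ containing $\theta$ is closed or has nonempty relative interior, then some $v\in K$ satisfies*

$$w+tv\in K\quad\text{for all }w\in\operatorname{cl}K\text{ and }t>0.\tag{2}$$

In the first case take $v=\theta$. In the second take $v\in\operatorname{ri}K$: then $(w+tv)/(1+t)\in K$ by the line segment principle.

## 3. The formula for the optimal set of $(\mathcal P')$

When $m$ is finite, we may subtract it from $h$. This changes none of the sets $\operatorname{dom}h^*$, $\varepsilon\text{-argmin}\,h$ and $\operatorname{argmin}h^{**}$, so it suffices to study $m=0$. For $\varepsilon>0$ we then abbreviate

$$S_\varepsilon:=\varepsilon\text{-argmin}\,h\neq\emptyset,\qquad \sigma_\varepsilon:=\mathrm i^*_{S_\varepsilon}.$$

The Fenchel inequality $\langle u,y\rangle\le h(u)+h^*(y)$, applied to the points $u\in S_\varepsilon$, gives

$$\sigma_\varepsilon(y)\le\varepsilon+h^*(y)<+\infty\quad\text{for all }y\in\operatorname{dom}h^*.\tag{3}$$

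**Lemma 3.1.** *Let $\inf_X h=0$. A point $a\in X$ belongs to $\operatorname{argmin}h^{**}$ if and only if*

$$\langle a,y\rangle\le\sigma_\varepsilon(y)\quad\text{for all }\varepsilon>0\text{ and }y\in\operatorname{dom}h^*.\tag{4}$$

**Proof.** If (4) holds, then (3) gives $h^{**}(a)\le\varepsilon$ for every $\varepsilon>0$, so $a$ minimizes $h^{**}$.

Conversely, let $h^{**}(a)=0$, $y\in\operatorname{dom}h^*$ and $r<\langle a,y\rangle$. For each integer $n\ge1$, the affine function $(\langle\cdot,y\rangle-r)/(n+1)$ exceeds $h^{**}$ at $a$. By (a), it exceeds $h$ at some point $u_n$. Together with $h\ge0$ and the Fenchel inequality, this gives

$$0\le(n+1)\,h(u_n)<\langle u_n,y\rangle-r\le h(u_n)+h^*(y)-r.\tag{5}$$

Hence $\langle u_n,y\rangle>r$ and $h(u_n)<(h^*(y)-r)/n$. For any $\varepsilon>0$ we thus have $u_n\in S_\varepsilon$ for large $n$, so $\sigma_\varepsilon(y)>r$. Letting $r\uparrow\langle a,y\rangle$ proves (4). $\square$

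We can now prove the theorem of López and Volle.

**Theorem 3.2** ([7, Theorem 3.3])**.** *Let $h:X\to\overline{\mathbb R}$ satisfy $\operatorname{dom}h^*\ne\emptyset$, and put $K:=\operatorname{cone}(\operatorname{dom}h^*)$. Then*

$$\operatorname{argmin}h^{**}=\bigcap_{\substack{\varepsilon>0\\ y\in\operatorname{dom}h^*}}\overline{\operatorname{co}}\left(\varepsilon\text{-argmin}\,h+\{y\}^-\right).\tag{6}$$

*When $K$ is closed or $\operatorname{ri}K\neq\emptyset$, one also has*

$$\operatorname{argmin}h^{**}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\left(\varepsilon\text{-argmin}\,h+(\operatorname{dom}h^*)^-\right),\tag{7}$$

*and when $K=Y$,*

$$\operatorname{argmin}h^{**}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\left(\varepsilon\text{-argmin}\,h\right).\tag{8}$$

**Proof.** If $m\notin\mathbb R$, both sides of each formula are empty. So let $m=0$. By positive homogeneity, $\operatorname{dom}h^*$ may be replaced by $K$ in (4), and (3) shows that $\sigma_\varepsilon$ is finite on $K$.

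*Step 1.* By (1) with $B=\{y\}$, the right-hand side of (6) is the set of points satisfying (4). Thus (6) is Lemma 3.1.

*Step 2.* By (1) with $B=\operatorname{dom}h^*$, the right-hand side of (7) is the set of points $a$ such that $\langle a,\cdot\rangle\le\sigma_\varepsilon$ on $\operatorname{cl}K$ for all $\varepsilon>0$. So we only have to extend this inequality from $K$ to $\operatorname{cl}K$. Take $v\in K$ as in (2). For $w\in\operatorname{cl}K$ and $t>0$,

$$\langle a,w+tv\rangle\le\sigma_\varepsilon(w+tv)\le\sigma_\varepsilon(w)+t\,\sigma_\varepsilon(v),$$

and $t\downarrow0$ gives $\langle a,w\rangle\le\sigma_\varepsilon(w)$. This proves (7). If $K=Y$, then $(\operatorname{dom}h^*)^-=\{\theta\}$ and (7) becomes (8). $\square$

**Remark 3.3.** Formula (6) needs no separation theorem, and $\overline{\operatorname{co}}$ may be replaced in it by $\operatorname{cl}$. Indeed, for $y\ne\theta$, the set $S_\varepsilon+\{y\}^-$ is the union of the nested half-spaces $\{x:\langle x,y\rangle\le\langle u,y\rangle\}$, $u\in S_\varepsilon$. It is therefore convex, with closure $\{x:\langle x,y\rangle\le\sigma_\varepsilon(y)\}$. For $y=\theta$ both sets are $X$. This is the only case of (1) used in Step 1.

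**Remark 3.4.** The proof in [7] rests on two preliminary lemmas, treats the two inclusions separately, and appeals to the Hahn-Banach theorem three times. Its central step splits the supremum defining $h^*(\rho y)$ into the parts over $\varepsilon\text{-argmin}\,h$ and over its complement, estimates each part, and then adjusts $\rho$ to the two estimates. Here that step is replaced by (5), which involves neither a splitting nor $\varepsilon$. Separation and bipolarity are needed only once, through (1), in Step 2.

Several ingredients are borrowed. Testing with small multiples of $y$ comes from [7], and (3) appears in the proof of [7, Lemma 3.2]. Moving towards a relative interior point, as in Step 2, is the idea of [7, Lemma 3.1] and [4, Lemma 1]. The chain (5) is an estimate of the kind familiar from exterior penalty methods [3] and from Danskin's theorem [2], with $h$ acting as the penalty.

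Hantoute and Svensson [5, Lemma 1] take another route to a related formula, starting from the description of $h^{**}$ by convex combinations. Their formula bounds the average error of the approximate minimizers being combined, whereas (6) bounds each error. The theorem is revisited in [6], with applications to approximation in Hilbert spaces, and [1] gives variants based on an enlargement of the subdifferential. The comparison of proofs made here concerns [5] and [7]; we have not carried out a line-by-line comparison with [1] and [6].

**Remark 3.5.** The passage from $K$ to $\operatorname{cl}K$ does require a hypothesis. In $X=Y=\ell^2$, with canonical basis $(e_n)$, let $h=0$ on $S:=\{x:\sup_n|x_n|\le1\}$. Let $h=1$ at the points $\pm n(e_1+\dots+e_n)$, $n\ge2$, and $h=+\infty$ elsewhere. Then $\mathrm i_S^*=\|\cdot\|_1$ and

$$\operatorname{dom}h^*=\{y\in\ell^1:\ \sup_n n\,|y_1+\dots+y_n|<+\infty\}.$$

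This subspace contains all the vectors $e_i-e_j$, so $(\operatorname{dom}h^*)^-=\{\theta\}$ and the right-hand side of (7) is $S$. On the other hand, every $y\in\operatorname{dom}h^*$ has $\sum_n y_n=0$, whence $2y_1\le\|y\|_1\le\sigma_\varepsilon(y)$. By Lemma 3.1, the point $2e_1\notin S$ minimizes $h^{**}$.

## 4. Some consequences for subdifferential calculus

The same argument gives the second main formula of [7]. Its Theorem 4.8 corresponds to sets of the form $B_i=C_i\cap\operatorname{dom}h^*$, with $C_i$ convex, in the next statement.

**Theorem 4.1.** *Suppose that $\operatorname{dom}h^*$ is nonempty and is the union of nonempty convex sets $B_i$, $i\in I$. If each $\operatorname{cone}B_i$ is closed or has nonempty relative interior, then*

$$\operatorname{argmin}h^{**}=\bigcap_{\substack{\varepsilon>0\\ i\in I}}\overline{\operatorname{co}}\left(\varepsilon\text{-argmin}\,h+B_i^-\right).$$

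**Proof.** As before, we may assume $m=0$. By (1), a point $a$ lies in the right-hand side if and only if $\langle a,\cdot\rangle\le\sigma_\varepsilon$ on $\operatorname{cl}(\operatorname{cone}B_i)$ for all $\varepsilon>0$ and $i\in I$. This condition implies (4), because the sets $B_i$ cover $\operatorname{dom}h^*$. It follows from (4) by Step 2 above, with $\operatorname{cone}B_i$ in place of $K$. Lemma 3.1 concludes the proof. $\square$

A linear perturbation of $h$ now yields Theorem 3.5 and Corollary 4.9 of [7]. For $y\in Y$, put

$$M_\varepsilon h(y):=\varepsilon\text{-argmin}\,(h-\langle\cdot,y\rangle),$$

and let $\mathcal F_y$ be the family of finite-dimensional subspaces of $Y$ containing $y$. The normal cone $\mathrm N_B(y)$ is $(B-y)^-$ if $y\in B$, and is empty otherwise. The subdifferential $\partial h^*(y)$ is taken in $X$, and is empty if $h^*(y)\notin\mathbb R$.

**Corollary 4.2.** *If $\operatorname{dom}h^*\neq\emptyset$, then for every $y\in Y$,*

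$$\partial h^*(y)=\bigcap_{\substack{\varepsilon>0\\ v\in\operatorname{dom}h^*}}\operatorname{cl}\left(M_\varepsilon h(y)+\{v-y\}^-\right)=\bigcap_{\substack{\varepsilon>0\\ L\in\mathcal F_y}}\overline{\operatorname{co}}\left(M_\varepsilon h(y)+\mathrm N_{L\cap\operatorname{dom}h^*}(y)\right).$$

*If, in addition, $\operatorname{cone}(\operatorname{dom}h^*-y)$ is closed or has nonempty relative interior, then*

$$\partial h^*(y)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\left(M_\varepsilon h(y)+\mathrm N_{\operatorname{dom}h^*}(y)\right).$$

**Proof.** Let $f:=h-\langle\cdot,y\rangle$, so that $\inf_X f=-h^*(y)$. If this value is not finite, both sides of each formula are empty. Otherwise $\operatorname{dom}f^*=\operatorname{dom}h^*-y$, $f^{**}=h^{**}-\langle\cdot,y\rangle$, and

$$\partial h^*(y)=\{x\in X:h^{**}(x)-\langle x,y\rangle\le-h^*(y)\}=\operatorname{argmin}f^{**}.$$

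The first and third expressions for $\partial h^*(y)$ come from Theorem 3.2 and Remark 3.3 applied to $f$. The second comes from Theorem 4.1 applied to $f$ and the sets $(L\cap\operatorname{dom}h^*)-y$, $L\in\mathcal F_y$. These sets are nonempty and convex, and their union is $\operatorname{dom}f^*$. Their conic hulls are finite-dimensional, hence have nonempty relative interior. $\square$
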